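\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmu}{\widehat\mu}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Minimax Nonparametric Inference with Multi-Scale Distributional
Nearest Neighbors in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-scale distributional nearest neighbors (TDNN) estimator is known to be
asymptotically normal and rate optimal when the dimension $d\ge2$ is fixed and both the
regression function and the covariate density have four derivatives. We lift the
restrictions on smoothness and dimension. If these two functions have H\"older smoothness
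$\beta$ and $\gamma$, an explicit multi-scale estimator attains the rate
$n^{-\alpha/(2\alpha+d)}$ with $\alpha=\min(\beta,\gamma+1)$ for every $d\ge1$, and no
estimator based on responses and distances does better. Our main result allows the number
of scales to grow. Let the regression function lie in any class defined by a log-convex
sequence of derivative bounds, and let the unknown density be locally close to a constant
in the same sense. We construct nonrandom nearest neighbor weights whose maximal risk is
minimax among all estimators, up to a factor free of the class, the dimension, and the
sample size. With $N$ the local sample size, the mean-squared error for analytic functions
is of order $(\log N)^d/N$ for fixed $d$, and it vanishes exactly when $\log d=o(\log N)$.
When $d\asymp\log N$, it vanishes exactly for the quasi-analytic classes. We also prove
asymptotic normality and construct confidence intervals, allowing for heteroskedasticity
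and diverging dimension.
\end{abstract}

\section{Introduction}

Nearest neighbor methods are among the simplest tools for nonparametric regression. A
weighted nearest neighbors (WNN) estimator sorts the sample by distance to the target point
and combines the responses with weights fixed in advance; see Biau and Devroye (2015). It
discards the directions of the covariates and even the values of the distances. It is
natural to ask how much accuracy this costs.

The bagged 1-nearest neighbor estimator (Steele, 2009; Biau et al., 2010), also called the
distributional nearest neighbors (DNN) estimator, is a WNN estimator indexed by a
subsampling scale. Demirkaya et al.\ (2024) combined two scales to cancel its leading bias.
Assuming that the regression function and the covariate density are four times continuously
differentiable and that $d$ is fixed, they showed that the two-scale DNN (TDNN) is
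asymptotically normal and attains the minimax rate $n^{-4/(8+d)}$ for $d\ge2$. For $d=1$
their rate is $n^{-3/7}$, short of the minimax rate $n^{-4/9}$. They left higher smoothness
and diverging dimension open.

Faster rates are known for related procedures. In classification, Samworth (2012) and Okuno
and Shimodaira (2020) obtained higher-order rates with signed weights, for a density as
smooth as the regression function. Cattaneo et al.\ (2025) proved minimax rates and
asymptotic normality for debiased Mondrian forests at every H\"older smoothness, with one
derivative fewer for the density. For TDNN itself, Juergens (2025) extended the validity of
the jackknife to all scales of order $o(n)$ and to heteroskedastic errors. All these works
keep the dimension fixed, and their rates use finitely many derivatives.

We first settle the H\"older case. A multi-scale DNN (MDNN) estimator with explicit weights
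attains the rate $n^{-\alpha/(2\alpha+d)}$, where $\alpha=\min(\beta,\gamma+1)$ and
$\beta,\gamma$ are the smoothness indices of the regression function and the density. The
constants in this bound do not depend on $d$. We prove that the exponent cannot be improved
by any estimator, linear or not, that sees the covariates only through their distances to
the target. For such estimators, $\gamma\ge\beta-1$ is therefore necessary and sufficient
for the minimax rate. In the fourth-order case, three derivatives of the density suffice in
every dimension, including $d=1$, and fewer do not.

Our main result, Theorem \ref{t3}, goes beyond any fixed order of bias reduction. It
concerns a full-scale DNN (FDNN) estimator, which uses a growing number of scales. For every
log-convex sequence of derivative bounds, every dimension, and every local sample size of at
least $24$, FDNN is minimax among all estimators up to a factor depending only on the
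signal-to-noise ratio. This one statement covers finite smoothness, Gevrey classes, and
analytic functions. It gives nearly parametric rates in fixed dimension and sharp thresholds
for consistency in diverging dimension. To our knowledge, no such guarantee was available
for a nearest neighbor method.

The link between minimax linear estimation and a modulus of continuity is classical for
white noise and fixed designs (Ibragimov and Khasminskii, 1984; Donoho, 1994), and we use it
to choose the weights. The difficulty is that our design is random and unknown, while the
weights may not depend on it. We show that passing from distances to ranks preserves the
smoothness class at the cost of a dilation by $1-O(1/d)$, which loses only a constant
fraction of the local sample. We then show that the total squared fluctuation of the
transformed distances is bounded uniformly in $n$ and $d$.

Section \ref{s2} describes the model. Section \ref{s3} defines the two estimators and gives
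their risk bounds and asymptotic distributions. Section \ref{s4} treats variance estimation,
and Section \ref{s5} discusses the scope of the results. All proofs are in the Supplementary
Material.

\section{Model Setting}\label{s2}

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)\in\R^d\times\R$, where
\[
Y=\mu(X)+\epsilon,\qquad \E[\epsilon\mid X]=0,
\]
and $X$ has a density $f$. The target is the value of $\mu$ at a given point. Translations
and dilations do not change the order of the neighbors. We may thus take the point to be $0$
and impose smoothness on the closed unit ball $B$, whose volume is denoted by $V_d$. Let
$p\in(0,1]$ be a lower bound for $V_df(0)$, and call
\[
N=np
\]
the \emph{local sample size}. For a fixed distribution, $N$ is a constant multiple of $n$.

\subsection{Distributional nearest neighbors (DNN)}

Order the sample so that $R_{(i)}=\|X_{(i)}\|$ increases with $i$. A WNN estimator is
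$\sum_iW_iY_{(i)}$, where the vector $W$ is nonrandom and its entries sum to one. The DNN
estimator at scale $s$ averages the 1-nearest neighbor estimator over all subsamples of size
$s$. It is a U-statistic of order $s$, and Steele (2009) showed that it equals
\[
D_n(s)=\sum_{i=1}^nv_i(s)Y_{(i)},\qquad v_i(s)=\binom{n-i}{s-1}\Big/\binom ns .
\]
The last nonzero entry of $v(s)$ has index $n-s+1$. Hence every WNN estimator supported on
the first $K$ neighbors is a linear combination of $D_n(n-K+1),\dots,D_n(n)$.

\section{Multi-scale distributional nearest neighbors}\label{s3}

\subsection{Multi-scale DNN}

Fix an integer $J\ge1$ and constants $0<c_1\le c_2<1$. Take scales $s_1<\dots<s_J\le n$ with
\begin{equation}\label{ratio}
c_1\le(s_j/s_{j+1})^{1/d}\le c_2,\qquad 1\le j<J.
\end{equation}
The MDNN estimator is $\hmu_{\rm M}=\sum_{j=1}^Jw_jD_n(s_j)$, where
\begin{equation}\label{system}
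\sum_{j=1}^Jw_j=1,\qquad
\sum_{j=1}^Jw_j\frac{\Gamma(s_j+1)}{\Gamma(s_j+1+2k/d)}=0,\quad 1\le k<J.
\end{equation}
This is a generalized jackknife (Schucany et al., 1971), as suggested by Demirkaya et al.\
(2024). Their TDNN is obtained by taking $J=2$ and replacing the gamma ratio with its
approximation $s_j^{-2/d}$. That approximation is what causes their loss at $d=1$.

\subsection{Full-scale DNN}

Let $1=\tau_1\le\tau_2\le\dots\le\infty$, and put $m_0=1$ and $m_k=\tau_1\cdots\tau_k$. For a
function $\phi$ on $B$, define
\[
\|\phi\|_m=\sum_{k\ge0:\,m_k<\infty}\frac{\sup_B\|D^k\phi\|}{k!\,m_k}.
\]
The derivatives in the sum are required to be continuous, and $\|D^k\phi\|$ is the operator
norm of a $k$-linear map. Norms of this type go back to Dales and Davie (1973). Taking
$\tau_k=\infty$ for $k>\beta$ gives $\beta$ derivatives. Taking $m_k=(k!)^{\theta-1}$ gives
a Gevrey class of order $\theta\ge1$, and $\theta=1$ gives analytic functions. We write
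$\phi(r)$ for the value of a radial function at radius $r$.

Choose an integer $q\ge3$, and set $b=\lceil\log q\rceil$ and $K=bq$. Split the first $K$
neighbors into $q$ consecutive blocks of size $b$. Let $\bar Y_l$ be the mean response in
block $l$, and let $\rho_l=(l/q)^{1/d}$. For $a\in\R^q$, put
\[
\Delta(a)=\sup\Big\{\Big|\phi(0)-\sum_{l=1}^qa_l\phi(\rho_l)\Big|:\ \phi\text{ radial},\
\|\phi\|_m\le1\Big\}.
\]
The FDNN estimator is
\begin{equation}\label{fdnn}
\hmu_{\rm F}=\sum_{l=1}^qa_l\bar Y_l,\qquad
a\in\operatorname*{argmin}_{a_1+\dots+a_q=1}\big\{\Delta(a)+b^{-1/2}\|a\|\big\}.
\end{equation}
The objective is finite, convex, and coercive, so a minimizer exists. Thus FDNN is the WNN
estimator with $W_i=a_{\lceil i/b\rceil}/b$ for $i\le K$, or equivalently a combination of
$K$ DNN estimators, and $\|W\|=b^{-1/2}\|a\|$. Its weights depend only on $m$, $d$, and $q$.

\subsection{Accuracy and asymptotic distributions}

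For $\beta>0$, let $k$ be the largest integer below $\beta$. We write $\|\phi\|_{C^\beta}$
for the maximum of $\sup_B\|D^j\phi\|$, $0\le j\le k$, and the $(\beta-k)$-H\"older constant
of $D^k\phi$ on $B$. We let $\|\phi\|_{C^0}=\sup_B|\phi|$. Fix $L,\sigma>0$.

\begin{condition}\label{c1}
$V_df(0)\ge p$, $\E[\epsilon^2\mid X]\le\sigma^2$, and $\E(\mu(X)^2-L^2)_+\le L^2p$.
\end{condition}

\begin{condition}\label{c2}
$\|\mu\|_{C^\beta}\le L$ and $\|f/f(0)-1\|_{C^\gamma}\le1/2$, where $\beta>0$ and
$\gamma\ge0$.
\end{condition}

\begin{condition}\label{c3}
$\|\mu\|_m\le L$ and $\|f/f(0)-1\|_m\le1/8$.
\end{condition}

Let $\mathcal P_{\beta,\gamma}$ be the set of distributions satisfying Conditions \ref{c1}
and \ref{c2}, and $\mathcal P_m$ the set satisfying Conditions \ref{c1} and \ref{c3}. The
last part of Condition \ref{c1} holds if $|\mu|\le L$. For a fixed distribution with
$\E Y^2<\infty$, it holds when $L$ is large. For a fixed H\"older or Gevrey density that is
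positive at the target, the bounds $1/2$ and $1/8$ hold once a small neighborhood is dilated
to $B$. In particular, every distribution covered by Demirkaya et al.\ (2024) belongs to some
$\mathcal P_{4,4}$ after this normalization.

\begin{theorem}\label{t1}
Assume Conditions \ref{c1} and \ref{c2} and \eqref{ratio}. Let $\alpha=\min(\beta,\gamma+1)$,
$J\ge\alpha/2$, and $h=(s_Jp)^{-1/d}$. There are positive constants $h_0$ and $C$, depending
only on $\beta,\gamma,J,c_1,c_2$, such that for $h\le h_0$ the system \eqref{system} has a
unique solution and
\[
|\E\hmu_{\rm M}-\mu(0)|\le CLh^\alpha,\qquad \Var(\hmu_{\rm M})\le C(L^2+\sigma^2)s_J/n .
\]
In particular, if $s_j=j^d\lceil J^{-d}N^{d/(2\alpha+d)}/p\rceil$ and
$N^{1/(2\alpha+d)}\ge C$, then
\[
\E\{\hmu_{\rm M}-\mu(0)\}^2\le C(L^2+\sigma^2)N^{-2\alpha/(2\alpha+d)} .
\]
For $J=2$ and $d\ge2$, the same bounds hold for the original TDNN estimator.
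\end{theorem}

With $\beta=4$, $\gamma=3$, and $J=2$, this gives the rate in Theorem 4 of Demirkaya et al.\
(2024) for $d\ge2$ under weaker assumptions, and improves it to $n^{-4/9}$ for $d=1$. The
index $\min(\beta,\gamma+1)$ also appears in the upper bounds of Cattaneo et al.\ (2025) for
Mondrian forests. The next theorem shows that it is unavoidable for nearest neighbors.

\begin{theorem}\label{t2}
Let $N\ge1$.
\begin{enumerate}
\item[(i)] There is $c>0$, depending only on $\beta$, such that every estimator $\hmu$
satisfies
\[
\sup_{\mathcal P_{\beta,\gamma}}\E\{\hmu-\mu(0)\}^2\ge c\min(L,\sigma)^2N^{-2\beta/(2\beta+d)} .
\]
\item[(ii)] There is $c>0$, depending only on $\beta,\gamma,d$, such that every estimator
$\hmu$ that is a function of $(\|X_i\|,Y_i)_{i\le n}$ satisfies
\[
\sup_{\mathcal P_{\beta,\gamma}}\E\{\hmu-\mu(0)\}^2\ge c\min(L,\sigma)^2N^{-2\alpha/(2\alpha+d)} .
\]
For estimators linear in the responses, this remains true if $\epsilon$ is required to be
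Gaussian and independent of $X$.
\end{enumerate}
\end{theorem}

Part (i) is the bound of Stone (1980), with a constant free of $d$. Part (ii) covers all WNN
estimators, also with weights chosen from the distances and responses, such as that of Okuno
and Shimodaira (2020). Local polynomials use directions and are not subject to it.

We now state the main result. Define the modulus of continuity
\[
\Omega=\Omega_m(N,d)=\sup\Big\{\phi(0):\ \|\phi\|_m\le1,\ \frac N{V_d}\int_B\phi^2\le1\Big\}.
\]

\begin{theorem}\label{t3}
There is an absolute constant $C$ such that, for every sequence $m$, every $d\ge1$, and
every $q\ge3$ with $K\le N/4$, the FDNN weights satisfy
$\Delta(a)+\|W\|\le C(N/K)^{1/2}\Omega$, and
\[
\frac{\min(L,\sigma)^2}{15}\,\Omega^2
\le\inf_{\hmu}\sup_{\mathcal P_m}\E\{\hmu-\mu(0)\}^2
\le\sup_{\mathcal P_m}\E\{\hmu_{\rm F}-\mu(0)\}^2
\le C(L^2+\sigma^2)\frac NK\,\Omega^2 .
\]
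The infimum is over all estimators based on $(X_i,Y_i)_{i\le n}$. If $N\ge24$ and $q$ is as
large as possible, then $N/K\le8$.
\end{theorem}

The lower bound is proved with a known design and Gaussian errors. Thus, over $\mathcal P_m$,
knowing the covariates, their density, and the error distribution gains at most a constant
factor over knowing only the order of the neighbors. The next theorem evaluates the risk.

\begin{theorem}\label{t4}
Let $N\ge24$.
\begin{enumerate}
\item[(i)] If $m_k=(k!)^{\theta-1}$ with $\theta\ge1$, then
$\Omega^2\asymp(\log N)^{\theta d}/N$, with constants depending only on $\theta$ and $d$.
\item[(ii)] If $m_k=1$ for all $k$, then for all $d\ge1$ and absolute constants $c,C>0$,
\[
ce^{-C\kappa}\le\Omega\le Ce^{-c\kappa},\qquad \kappa=\frac{\log N}{\log(e+d/\log N)} .
\]
Hence, as $N\to\infty$, we have $\Omega\to0$ if and only if $\log d=o(\log N)$.
\item[(iii)] If $m$ is fixed, $N\to\infty$, and $d\asymp\log N$, then $\Omega\to0$ if and
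only if $\sum_{k\ge1}1/(k\tau_k)=\infty$.
\end{enumerate}
\end{theorem}

Rates of the type in part (i) are known in white noise (Golubev et al., 1996; Lepski and
Levit, 1999). The new point is that fixed rank weights attain them. The series in part (iii)
is the Denjoy--Carleman criterion for quasi-analyticity. When $d\asymp\log N$, even the
nearest neighbor stays away from the target, and part (ii) still gives a polynomial rate.
Signed weights are essential for this. If $X$ is uniform on $B$ and $\mu(y)=\|y\|^2$, every
WNN estimator with nonnegative weights has bias at least $\E R_{(1)}^2\ge(2n)^{-2/d}/2$.

For the limit distributions we need one more assumption. It holds for any fixed error
distribution with positive finite variance when $\epsilon$ is independent of $X$.

\begin{condition}\label{c4}
For all $y\in B$ and $t>0$, $\E[\epsilon^2\mid X=y]\ge\sigma_0^2>0$ and
$\E[\epsilon^2\one\{|\epsilon|>t\}\mid X=y]\le\omega(t)$, where $\omega(t)\to0$ as
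$t\to\infty$.
\end{condition}

In the limits below, $d$, $p$, $m$, and the distribution of $(X,Y)$ may vary with $n$, while
the other constants and $\omega$ stay fixed. Put
$\sigma_n^2=\sum_iW_i^2\Var(Y_{(i)}\mid R_{(i)})\one\{R_{(i)}\le1\}$.

\begin{theorem}\label{t5}
Assume Conditions \ref{c1} and \ref{c4} and one of the following.
\begin{enumerate}
\item[(i)] $\hmu=\hmu_{\rm M}$, the assumptions of Theorem \ref{t1} hold, $h\to0$, and
$s_J=o(n)$.
\item[(ii)] $\hmu=\hmu_{\rm F}$, Condition \ref{c3} holds, $K\le N/4$, $q\to\infty$, and
$d^{-1}(K/N)^{2/d}\to0$.
\end{enumerate}
Then $\sigma_n\asymp\|W\|$ with probability tending to one, and
\[
\frac{\hmu-\mu(0)-\Lambda}{\sigma_n}\ \Longrightarrow\ \mathcal N(0,1)
\]
for a nonrandom $\Lambda$ with $|\Lambda|\le CLh^\alpha$ in case (i) and
$|\Lambda|\le2L\Delta(a)$ in case (ii). In case (i),
\begin{equation}\label{gram}
\|W\|^2=\frac{1+o(1)}n\sum_{j,k}\frac{w_jw_ks_js_k}{s_j+s_k}\asymp\frac{s_J}n,
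\end{equation}
and $\sigma_n$ may be replaced with $\sigma_\epsilon\|W\|$ if
$\E[\epsilon^2\mid X]=\sigma_\epsilon^2$ is constant.
\end{theorem}

For a fixed distribution, case (i) asks that $s_J\to\infty$ and $s_J=o(n)$, as in Theorem 3
of Demirkaya et al.\ (2024). An explicit variance for a single scale was given by Khosravi et
al.\ (2019). The last requirement in case (ii) holds whenever $d\to\infty$, so the minimax
estimator of Theorem \ref{t3} is then asymptotically normal. It also holds whenever
$K/N\to0$, however slowly.

\section{Variance estimates for multi-scale DNN estimators}\label{s4}

The variance can be estimated from residuals, without resampling. Let
$\widetilde Y_i=\hmu_{\rm M}$ for MDNN and $\widetilde Y_i=\bar Y_{\lceil i/b\rceil}$ for
FDNN, and define
\[
\widehat\sigma_n^2=\sum_{i:\,W_i\ne0}W_i^2(Y_{(i)}-\widetilde Y_i)^2 .
\]

\begin{theorem}\label{t6}
Under the assumptions of Theorem \ref{t5}, $\widehat\sigma_n/\sigma_n\to1$ in probability.
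Consequently, if $\bar\Lambda\ge|\Lambda|$ and $z$ is the $1-\delta/2$ standard normal
quantile, the interval $\hmu\pm(\bar\Lambda+z\widehat\sigma_n)$ covers $\mu(0)$ with
probability at least $1-\delta-o(1)$.
\end{theorem}

Since the distribution may vary with $n$, the coverage is uniform over the class. Adding a
bias bound follows Donoho (1994) and Armstrong and Koles\'ar (2018). For FDNN with
$\bar\Lambda=2L\Delta(a)$, the length is $O_P\{(N/K)^{1/2}\Omega\}$. It can thus be made of
the order of the minimax estimation error when $d\to\infty$, and larger by an arbitrarily
slowly diverging factor otherwise. For MDNN, $\bar\Lambda$ may be dropped if
$h^{2\alpha}=o(s_J/n)$. The theorem needs neither fourth moments nor a continuous variance
function.

\section{Discussion}\label{s5}

We have determined how smooth the design must be for nearest neighbors to be rate optimal
over H\"older classes. We have also shown that, for a smooth design, fixed rank weights are
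minimax up to a constant at every level of smoothness described by a log-convex sequence and
in every dimension.

The results have several limitations. The target is an interior point, and the thresholds in
Theorem \ref{t4} refer to $N=np$. In high dimension, $p$ equals one at the center of a
uniformly sampled ball, but it is exponentially small or smaller for many designs. The FDNN
weights require the sequence $m$ and solve a convex program whose objective is an
infinite-dimensional supremum. We have not studied its numerical solution or the empirical
performance of the estimators. Adaptation to $m$, and asymptotic normality of FDNN with
$K\asymp N$ in fixed dimension, remain open.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}\Large\bf Supplementary Material\end{center}

Section \ref{sA} proves the theorems, using the lemmas of Section \ref{sB}. We first fix
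notation. Let $R=\|X\|$ have distribution function $F$. Then $U=F(R)$ is uniform on $(0,1)$
and determines $R$ almost surely. Put $U_{(i)}=F(R_{(i)})$ and
\[
g(u)=\E[Y\mid U=u],\quad S(u)=\E[\mu(X)^2\mid U=u],\quad M_i=g(U_{(i)}),\quad
\eta_i=Y_{(i)}-M_i .
\]
Note that $g^2\le S$. Given all the distances, the $\eta_i$ are independent and centered. A
superscript $[s]$ marks the nearest of $s$ observations, so that $\E D_n(s)=\E g(U^{[s]})$.
Let $p_0=V_df(0)\ge p$. Under Condition \ref{c2} or \ref{c3}, we have $|\mu|\le L$ on $B$ and
$F(r)\ge p_0r^d/2$ for $r\le1$. In particular, $R>1$ implies $U\ge p/2$.

We use two classical facts. A U-statistic of order $s$ has variance at most $s/n$ times that
of its kernel (Hoeffding, 1948). For distinct $z,z_1,\dots,z_k>0$, the M\"untz distance
formula (Borwein and Erd\'elyi, 1995, Section 4.2) reads
\begin{equation}\label{muntz}
\min_{x\in\R^k}\int_0^\infty\Big(e^{-zt}-\sum_{j=1}^kx_je^{-z_jt}\Big)^2dt
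=\frac1{2z}\prod_{j=1}^k\Big(\frac{z-z_j}{z+z_j}\Big)^2 .
\end{equation}

\section{Proofs of main results}\label{sA}

\subsection{Proof of Theorem \ref{t1}}

Let $h_1=(s_1p)^{-1/d}\le c_1^{-J}h$. For small $h_0$ we have $h_1\le1$, and hence
$s_j\ge s_jp\ge h_1^{-d}\ge1/h_1$. Uniformly for $0\le x\le2J$,
\begin{equation}\label{beta}
\E(U^{[s]})^x=\Gamma(1+x)\frac{\Gamma(s+1)}{\Gamma(s+1+x)}=\Gamma(1+x)s^{-x}\{1+O(1/s)\}.
\end{equation}
Multiply the equation with index $k$ in \eqref{system} by $s_1^{2k/d}$. The matrix of the
system then has entries $t_j^k+O(1/s_1)$, $0\le k<J$, where $t_j=(s_1/s_j)^{2/d}$. Since
$c_1^{2J}\le t_j\le1$ and $t_{j+1}\le c_2^2t_j$, the Vandermonde matrix $(t_j^k)$ has an
inverse bounded uniformly in $d$. For small $h_0$ the system is therefore uniquely solvable,
and Lagrange's formula gives
\begin{equation}\label{wb}
\max_j|w_j|\le C,\qquad w_J=\prod_{j<J}\frac{t_j}{t_j-t_J}+O(1/s_1)\ge\frac12 .
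\end{equation}

Insert the expansion of Lemma \ref{l2} into $\E\hmu_{\rm M}=\sum_jw_j\E g(U^{[s_j]})$. By
\eqref{system} and \eqref{beta}, the terms with $1\le k<\alpha/2$ cancel exactly. By
\eqref{beta} and Lemma \ref{l1}(a), the bias is at most
\[
CL\sum_j\{(s_jp)^{-\alpha/d}+e^{-s_jp/8}\}\le CLh_1^\alpha\le CLh^\alpha .
\]
The original TDNN weights solve the unperturbed Vandermonde system with $J=2$. They leave an
extra term of size at most $CLh_1^2/s_1\le CLh_1^{2+d}$. This is at most $CLh^\alpha$ when
$d\ge2$, because $\alpha\le2J=4$.

Lemma \ref{l1}(a) also gives $\E(Y^{[s]})^2\le\sigma^2+CL^2$. The variance bound follows from
the inequality for U-statistics and \eqref{wb}. Finally, let $H=N^{1/(2\alpha+d)}\ge J$. The
stated scales satisfy $(s_j/s_{j+1})^{1/d}=j/(j+1)$ and $H^d\le s_Jp\le2H^d$. Thus
$h\le1/H$ and $s_J/n\le2H^{-2\alpha}$. For large $H$ these scales are admissible and give the
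claimed risk. \qed

\subsection{Proof of Theorem \ref{t2}}

(i) Fix a smooth $\psi:\R\to[0,1]$ with $\psi(0)=1$ that vanishes outside $[-1,1]$. Each
derivative of $y\mapsto\psi(\|y\|^2)$ has operator norm bounded independently of $d$. Let
$r=N^{-1/(2\beta+d)}$ and $\phi(y)=cr^\beta\psi(\|y\|^2/r^2)$. For small $c=c(\beta)$ we have
$\|\phi\|_{C^\beta}\le1$ and $NV_d^{-1}\int_B\phi^2\le Nr^{2\beta+d}=1$. Lemma \ref{l3}(b)
gives the claim.

(ii) By (i), we may assume that $\alpha=\gamma+1<\beta$. Fix a smooth $\chi:\R\to[0,1]$ equal
to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The function
$\psi(y)=y_1\chi(\|y\|)/\|y\|^2$ is odd, and it and each of its derivatives are bounded on
$\R^d$. Let $r=N^{-1/(2\alpha+d)}$, $\delta=cr^\alpha$, and $\lambda=\min(L,\sigma)/2$. With
$f_0$ as in Lemma \ref{l3}, define on $B$
\[
\mu_0(y)=\lambda y_1,\qquad \mu_1(y)=\lambda(y_1+\delta),\qquad
f_1(y)=f_0(y)\{1-d\,\delta r^{-1}\psi(y/r)\}.
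\]
Outside $B$, put $\mu_0=\mu_1=0$ and $f_1=f_0$. In model $j\in\{0,1\}$, let $X$ have density
$f_j$ and let $Y\in\{-\sigma,\sigma\}$ have conditional mean $\mu_j(X)$. The $C^\gamma$ norm
of $f_1/f_1(0)-1$ is at most $C(d,\gamma)\delta r^{-1-\gamma}=C(d,\gamma)c$. So both models
lie in $\mathcal P_{\beta,\gamma}$ for small $c\le1$.

Since $\psi$ is odd, $R$ has the same law in both models. In model $0$, $\E[Y\mid R]=0$. The
average of $y_1^2/\|y\|^2$ over a sphere is $1/d$, so in model $1$,
\[
\E[Y\mid R]=\lambda\delta\{1-\chi(R/r)\}.
\]
The $\chi^2$ divergence between the two laws of $(R,Y)$ is therefore at most
$\delta^2\Pb(R\le r)=\delta^2pr^d$. The Kullback--Leibler divergence for $n$ observations is
at most $N\delta^2r^d\le1$. The targets differ by $\lambda\delta$, and Lemma \ref{l3}(a)
gives the bound. Replacing the binary responses with $\mu_j(X)+\mathcal N(0,\sigma^2)$
preserves $\E[Y\mid R]$ and does not decrease $\Var(Y\mid R)$. It thus cannot decrease the
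risk of a linear estimator. \qed

\subsection{Proof of Theorem \ref{t3}}

All constants in this proof are absolute. The lower bound follows from Lemma \ref{l3}(b). For
the last assertion, note that $q\lceil\log q\rceil$ equals $6$ at $q=3$ and at most doubles
when $q$ increases by one.

We first bound the objective in \eqref{fdnn}. Let $\phi$ be radial. Then
$V_d^{-1}\int_B\phi^2=\int_0^1\phi(u^{1/d})^2du$. Since $m_1=1$, the function $\phi$ is
Lipschitz with constant $\|\phi\|_m$. Lemma \ref{l6}(b) gives
\[
\Big\{K\int_0^1\phi(u^{1/d})^2du\Big\}^{1/2}\le\Big\{b\sum_l\phi(\rho_l)^2\Big\}^{1/2}+C\|\phi\|_m .
\]
By the definition of $\Omega$ and homogeneity, it follows that
\[
|\phi(0)|\le\Omega'\Big[\|\phi\|_m+\Big\{b\sum_l\phi(\rho_l)^2\Big\}^{1/2}\Big],\qquad
\Omega'=C(N/K)^{1/2}\Omega .
\]
Consider pairs $(\phi,z)$, with $\phi$ radial and $z\in\R^q$, under the norm
$\|\phi\|_m+b^{1/2}\|z\|$. On the subspace where $z_l=\phi(\rho_l)$ for all $l$, the
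functional $\phi(0)$ has norm at most $\Omega'$. By the Hahn--Banach theorem it has an
extension $\Psi(\phi)+\langle a^0,z\rangle$ with the same bound. Hence
$\Delta(a^0)\le\Omega'$ and $b^{-1/2}\|a^0\|\le\Omega'$. Taking $\phi=1$ shows that
$|1-\sum_la_l^0|\le\Omega'$. Adding $(1-\sum_la^0_l)/q$ to each coordinate makes $a^0$
feasible and raises each of the two terms by at most $\Omega'$. Therefore the minimizer
satisfies
\begin{equation}\label{obj}
\Delta(a)+\|W\|\le4\Omega' .
\end{equation}

We next pass from the fixed grid to the random design. Let $G(y)=g(K\|y\|^d/n)$. Since
$K/n\le p/4$, Lemma \ref{l5} gives $\|G\|_m\le2L$ and $G(0)=\mu(0)$. Thus
$\Lambda=\sum_la_lG(\rho_l)-\mu(0)$ satisfies $|\Lambda|\le2L\Delta(a)$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{design}
\Big(\sum_iW_iM_i-\mu(0)-\Lambda\Big)^2\le\|W\|^2\,\Xi,\qquad
\Xi=\sum_{i\le K}\{M_i-G(\rho_{\lceil i/b\rceil})\}^2 .
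\end{equation}
To bound $\Xi$, insert $g(i/n)=G((i/K)^{1/d})$. If $U_{(i)}<p/2$, Lemma \ref{l5} with $t=p/2$
gives
\[
|M_i-g(i/n)|\le2L(2/p)^{1/d}\,|U_{(i)}^{1/d}-(i/n)^{1/d}| .
\]
Otherwise $|M_i-g(i/n)|^2\le2\{L^2+S(U_{(i)})\}$. Moreover,
$|g(i/n)-G(\rho_{\lceil i/b\rceil})|\le2L|(i/K)^{1/d}-\rho_{\lceil i/b\rceil}|$. Apply Lemmas
\ref{l6}(a), \ref{l1}(b), and \ref{l6}(b) to these three bounds, respectively. As
$Ne^{-N/16}\le C/\log q$, we obtain
\begin{equation}\label{xi}
\E\,\Xi\le CL^2\Big\{\frac{(K/N)^{2/d}}d+\frac1{\log q}\Big\}\le CL^2 .
\end{equation}
Finally, the $\eta_i$ are uncorrelated, and $\E\eta_i^2\le\sigma^2+CL^2$ for $i\le K$ by
Lemma \ref{l1}(b). Since $\hmu_{\rm F}=\sum_iW_i\eta_i+\sum_iW_iM_i$, its risk is at most
$C\{L^2\Delta(a)^2+(L^2+\sigma^2)\|W\|^2\}$. Now use \eqref{obj}. \qed

\subsection{Proof of Theorem \ref{t4}}

Averaging over the orthogonal group preserves $\phi(0)$ and both constraints defining
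$\Omega$. For the upper bounds, we may thus take $\phi$ to be radial. Its restriction to a
diameter is an even function on $[-1,1]$ with
\[
\sum_k\frac{\sup|\phi^{(k)}|}{k!\,m_k}\le1,\qquad d\int_0^1\phi(r)^2r^{d-1}dr\le\frac1N .
\]

(i) Apply \eqref{muntz} with $z=1/2$ and $z_j=1/2+2j/d$, and substitute $u=e^{-t}$. Every
even polynomial $P$ of degree at most $2k$ then satisfies
\[
P(0)^2\le\prod_{j=1}^k\Big(1+\frac d{2j}\Big)^2\int_0^1P(u^{1/d})^2du
\le(ek)^d\int_0^1P(u^{1/d})^2du .
\]
Let $k=\lceil\log N\rceil$ and $r=e^{-1}(2k)^{1-\theta}$. Let $P$ be the Taylor polynomial of
$x\mapsto\phi(rx)$ at $0$ of degree below $2k$. Its error on $[0,1]$ is at most
$m_{2k}r^{2k}\le N^{-2}$, and $\int_0^1\phi(ru^{1/d})^2du\le1/(Nr^d)$. Hence
$\phi(0)^2\le4(ek)^d/(Nr^d)\le C(\log N)^{\theta d}/N$.

For the lower bound, let $\psi(y)=V_d^{-1}\int_B\cos\langle y,\xi\rangle d\xi$. Then
$\psi(0)=1$, $\|D^k\psi\|\le1$, and $\psi\in L^2(\R^d)$ by Plancherel's theorem. With
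$t=\{\log N/(4\theta)\}^\theta$,
\[
\|\psi(t\,\cdot)\|_m\le\sum_k(t^{k/\theta}/k!)^\theta\le\exp(\theta t^{1/\theta})=N^{1/4}.
\]
So $ct^{d/2}N^{-1/2}\psi(t\,\cdot)$ satisfies both constraints for small $c=c(\theta,d)$.

(ii) We begin with a bound valid for every $m$. Let $\ell=\min\{1/2,\log N/(4d)\}$ and
$I=[1-\ell,1]$. On $I$ we have $r^{d-1}\ge e^{-2\ell d}\ge N^{-1/2}$, and $1/d\le2\ell$. So
$\int_I\phi^2\le2\ell N^{-1/2}$. Put $x=\sup_I|\phi|\le1$. As $\phi$ is $1$-Lipschitz,
$|\phi|\ge x/2$ on a subinterval of $I$ of length $\min(x/2,\ell)\ge x\ell$. Therefore
\begin{equation}\label{shell}
\sup_I|\phi|\le\varepsilon:=\min(1,2N^{-1/6}).
\end{equation}

Now let $m_k=1$. Through its Taylor series, $\phi$ extends holomorphically to
$\mathcal D=\{z\in\mathbb C:\operatorname{dist}(z,[-1,1])<1\}$, with $|\phi|\le1$. Let
$\mathcal G$ be the Green function of $\mathcal D$ and $Q(z)=\ell^{-1}\int_I\mathcal G(z,t)dt$.
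This function is continuous, harmonic off $I$, and zero on $\partial\mathcal D$. Since
$\mathcal G(z,t)\le\log(4/|z-t|)$, we have $\max Q\le C\log(e/\ell)$. Also
$Q(0)\ge\min_{1/2\le t\le1}\mathcal G(0,t)>0$. By \eqref{shell} and the maximum principle on
$\mathcal D\setminus I$, we have $\log|\phi|\le(\log\varepsilon)Q/\max Q$. Hence
$|\phi(0)|\le2N^{-c/\log(e/\ell)}$, which is the upper bound.

For the lower bound, let $k=\lceil\kappa\rceil$ and $\phi(y)=4^{-k}(1-\|y\|^2)^k$. The
function $1-\|y\|^2$ has norm $4$, so $\|\phi\|_m\le1$ by Lemma \ref{l4}. Since
$1-u^{2/d}\le(2/d)\log(1/u)$ and $\int_0^1\log^{2k}(1/u)du\le(2k)^{2k}$,
\[
\int_0^1\phi(u^{1/d})^2du\le\max(4,d/k)^{-2k}.
\]
Write $x=d/\log N$. Then $k\le2\log N$ gives $\max(4,d/k)^2\ge\max(4,x/2)^2\ge e+x$. The
integral is thus at most $(e+x)^{-\kappa}=1/N$, and $\Omega\ge4^{-\kappa-1}$.

(iii) Suppose that the series diverges, so that all $m_k$ are finite. If $\Omega\not\to0$,
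there is a sequence of feasible radial functions with $\phi(0)$ bounded away from zero. By
the Arzel\`a--Ascoli theorem, a subsequence converges on $[-1,1]$ with all derivatives. The
limit satisfies $|\phi^{(k)}|\le k!\,m_k$ and $\phi(0)\ne0$. It vanishes on an interval by
\eqref{shell}, because $\ell$ is bounded below. But $k!\,m_k$ is log-convex, with successive
ratios $k\tau_k$. When $\sum_k1/(k\tau_k)=\infty$, the Denjoy--Carleman theorem (H\"ormander,
1990, Theorem 1.3.8) says that a function with these bounds that vanishes on an interval
vanishes identically. This is a contradiction.

Suppose that the series converges. Fix $r\in(0,1)$ with $r^{d/2}\le1/N$ along the sequence.
Let $\delta_k=\min\{\delta,6/(k\tau_k)+k^{-2}\}$, with $\delta>0$ so small that
$\sum_k\delta_k<r/2$. As in H\"ormander (1990, Theorem 1.3.5), let $\psi$ be the convolution
of $\one_{[-r/2,r/2]}$ with the uniform densities on $[-\delta_k,\delta_k]$, $k\ge1$. Then
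$0\le\psi\le1$, $\psi(0)=1$, and $\psi$ vanishes outside $[-r,r]$. Since
$\delta_k\ge6/(k\tau_k)$ for large $k$,
\[
|\psi^{(k)}|\le(\delta_1\cdots\delta_k)^{-1}\le C_06^{-k}k!\,m_k
\]
for some $C_0\ge1$ free of $N$ and $d$. Apply Lemma \ref{l4} with $T(y)=\|y\|^2$, for which
$[T]\le3$. It shows that $\phi=\psi\circ T$ has $\|\phi\|_m\le2C_0$. Also
$NV_d^{-1}\int_B\phi^2\le Nr^{d/2}\le1$. Hence $\Omega\ge1/(2C_0)$. \qed

\subsection{Proof of Theorem \ref{t5}}

We show that in both cases each of
\begin{equation}\label{three}
\max_iW_i^2,\qquad \sum_iW_i^2\,\E[(1+Y_{(i)}^2)\one\{R_{(i)}>1\}],\qquad
\E\Big(\sum_iW_iM_i-\mu(0)-\Lambda\Big)^2
\end{equation}
is $o(\|W\|^2)$. In case (ii), this follows from $\max_iW_i^2\le\|W\|^2/b$, Lemma
\ref{l1}(b), and \eqref{design}--\eqref{xi}.

In case (i), let $\Lambda$ be the bias. By \eqref{muntz}, \eqref{wb}, and the bound
$s_j\le c_2s_J$ for $j<J$,
\[
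Cs_J\ge\sum_{j,k}\frac{w_jw_ks_js_k}{s_j+s_k}=\int_0^\infty\Big(\sum_jw_js_je^{-s_jt}\Big)^2dt
\ge\frac{s_J}8\Big(\frac{1-c_2}{1+c_2}\Big)^{2J}.
\]
Since $s_J\to\infty$ and $s_J=o(n)$, Lemma \ref{l7} now gives \eqref{gram}. As
$v_i(s)\le s/n$, we deduce that
\begin{equation}\label{dom}
W_i^2\le C\|W\|^2\sum_jv_i(s_j).
\end{equation}
This handles the first quantity in \eqref{three}. For any $\varphi\ge0$, we have
$\sum_iv_i(s)\E\varphi(X_{(i)},Y_{(i)})=\E\varphi(X^{[s]},Y^{[s]})$. So \eqref{dom} and Lemma
\ref{l1}(a) handle the second. On $\{R\le1\}$ we have
$|\mu(X)-\mu(0)|\le L(2U/p)^{\min(\beta,1)/d}$. Thus \eqref{beta} and Lemma \ref{l1}(a) give
$\E\{\mu(X^{[s_j]})-\mu(0)\}^2\to0$. By Jensen's inequality, the kernel of the U-statistic
$\sum_iv_i(s_j)M_i$ has variance $o(1)$. The third quantity is therefore $o(s_J/n)$. By
\eqref{dom}, we also obtain
\begin{equation}\label{local}
\sum_iW_i^2\,\E\{\mu(X_{(i)})-\mu(0)\}^2=o(\|W\|^2).
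\end{equation}

In either case, \eqref{three} implies that
\[
\hmu-\mu(0)-\Lambda=\sum_{i:R_{(i)}\le1}W_i\eta_i+o_P(\|W\|),\qquad
\sum_{i:R_{(i)}\le1}W_i^2=\{1-o_P(1)\}\|W\|^2 .
\]
Condition on the distances, and work on the event that the last sum is at least $\|W\|^2/2$.
If $R_{(i)}\le1$, then $|\eta_i-\epsilon_{(i)}|\le2L$, and $\eta_i$ has conditional variance
between $\sigma_0^2$ and $\sigma^2+L^2$. Hence $\sigma_n\asymp\|W\|$. By Condition \ref{c4},
these $\eta_i^2$ are uniformly integrable, uniformly in the distances. Since
$\max_i|W_i|=o(\|W\|)$, Lindeberg's condition holds uniformly on this event, and the normal
limit follows. Under homoskedasticity,
$\Var(Y_{(i)}\mid R_{(i)})=\sigma_\epsilon^2+\Var(\mu(X_{(i)})\mid R_{(i)})$, so
\eqref{local} gives the last assertion. \qed

\subsection{Proof of Theorem \ref{t6}}

Condition on the distances, truncate each $\eta_i^2$ with $R_{(i)}\le1$ at a large constant,
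and apply Chebyshev's inequality. Uniform integrability and the first two bounds in
\eqref{three} give $\sum_iW_i^2\eta_i^2=\sigma_n^2+o_P(\|W\|^2)$. By the triangle inequality,
it remains to show that
\[
\sum_iW_i^2\,\E(\widetilde Y_i-M_i)^2=o(\|W\|^2).
\]
For MDNN this follows from Theorem \ref{t1}, \eqref{local}, and Jensen's inequality. For
FDNN, let bars denote block means. If $i$ is in block $l$, then
$\widetilde Y_i-M_i=\bar\eta_l+(\bar M_l-M_i)$. We have $\E\bar\eta_l^2\le C/b$. A mean
minimizes the sum of squared deviations, so
$\sum_{i\le K}(\bar M_{\lceil i/b\rceil}-M_i)^2\le\Xi$. By \eqref{xi} and
$\max_iW_i^2\le\|W\|^2/b$, the sum is $O(\|W\|^2/b)$. The coverage statement follows from
Theorem \ref{t5} and Slutsky's lemma. \qed

\section{Some key lemmas and their proofs}\label{sB}

\subsection{Lemma \ref{l1} and its proof}

The first lemma controls the neighbors that may fall outside $B$.

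\begin{lemma}\label{l1}
Assume Condition \ref{c1}, and let $\varphi(u)=\{L^2+S(u)\}\one\{u\ge p/2\}$. Then
(a) $\E\varphi(U^{[s]})\le CL^2e^{-sp/4}$ for an absolute constant $C$, and
(b) $\sum_{i\le K}\E\varphi(U_{(i)})\le2L^2Ne^{-N/16}$ for $K\le N/4$.
\end{lemma}

\begin{proof}
We have $L^2+S\le2L^2+(S-L^2)_+$, and $\int_0^1(S-L^2)_+\le L^2p$ by Jensen's inequality. For
(a), $\Pb(U^{[s]}\ge p/2)\le e^{-sp/2}$, and the density of $U^{[s]}$ is at most
$2se^{-sp/2}$ on $[p/2,1]$. This gives the bound $2L^2(1+sp)e^{-sp/2}$. For (b), Chernoff's
inequality gives $\Pb(U_{(i)}\ge p/2)\le\Pb\{\mathrm{Bin}(n,p/2)\le K\}\le e^{-N/16}$. At
$u\ge p/2$, the densities of $U_{(1)},\dots,U_{(K)}$ sum to
$n\Pb\{\mathrm{Bin}(n-1,u)\le K-1\}\le ne^{-N/16}$. This gives the bound
$(2K+N)L^2e^{-N/16}$.
\end{proof}

\subsection{Lemma \ref{l2} and its proof}

\begin{lemma}\label{l2}
Under Conditions \ref{c1} and \ref{c2}, there are numbers $g_k$ and a constant
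$C=C(\beta,\gamma)$ such that, for $0<u<1$ and $\rho=(u/p_0)^{1/d}$,
\[
\Big|g(u)-\mu(0)-\sum_{1\le k<\alpha/2}g_k\rho^{2k}\Big|\le CL\rho^\alpha+|g(u)|\one\{u\ge p/2\}.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the uniform probability measure on the unit sphere. For $r\le1$, put
\[
A(r)=\int\frac{f(r\xi)}{f(0)}\,\nu(d\xi),\qquad
H(r)=\int\frac{\mu(r\xi)-\mu(0)}L\,\frac{f(r\xi)}{f(0)}\,\nu(d\xi),
\]
and $\bar A(r)=d\int_0^1x^{d-1}A(xr)dx$. Both $A$ and $\bar A$ take values in $[1/2,3/2]$. If
$u=F(r)$, then $g(u)-\mu(0)=LH(r)/A(r)$ and $\rho=r\bar A(r)^{1/d}\in[r/2,3r/2]$. When
$\alpha\le1$, the claim for $u\le F(1)$ follows from $|H/A|\le r^\alpha$.

Let $\alpha>1$. Say that a function of $r$ is of type $t$ if it differs by at most $Cr^t$
from an even polynomial of degree below $t$ with coefficients bounded by $C$. Expand
$\mu(r\xi)$ and $f(r\xi)$ in $r$, with remainders of orders $r^\alpha$ and $r^{\alpha-1}$.
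The operator norms bound the coefficients and remainders independently of $d$, and the odd
terms integrate to zero. Thus $A$ and $\bar A$ are of type $\alpha-1$ with constant term one.
So are $1/A$ and $\bar A^{2k/d}$ for $k<\alpha/2$, since each derivative of $x^{-1}$ and
$x^{2k/d}$ is bounded on $[1/2,3/2]$ uniformly in $d$. As $|\mu(r\xi)-\mu(0)|\le Lr$, the
function $H$ is of type $\alpha$ with no constant term. The same then holds for $H/A$.
Likewise, for $1\le k<\alpha/2$, $\rho^{2k}=r^{2k}\bar A^{2k/d}$ is of type $\alpha$ with
lowest term $r^{2k}$. Solving a triangular system with unit diagonal and bounded entries
gives $LH/A=\sum_kg_k\rho^{2k}+O(Lr^\alpha)$ with $|g_k|\le CL$. This proves the claim for
$u\le F(1)$.

For any $\alpha$, if $u>F(1)$, then $u\ge p/2$ and $\rho\ge1/2$. So
$|\mu(0)|+\sum_k|g_k|\rho^{2k}\le CL\rho^\alpha$.
\end{proof}

\subsection{Lemma \ref{l3} and its proof}

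This is Le Cam's two-point method in the form that we need.

\begin{lemma}\label{l3}
(a) Suppose that two laws of the data have Kullback--Leibler divergence at most $x$ and
targets at distance $t$. Then every estimator has risk at least $t^2e^{-x}/8$ under one of
them.

(b) Let $f_0$ be a density equal to $p/V_d$ on $B$, and let $NV_d^{-1}\int_B\phi^2\le1$.
Consider the two models with density $f_0$, independent $\mathcal N(0,\sigma^2)$ errors, and
$\mu=\pm\min(L,\sigma)\phi\one_B$. Every estimator has risk at least
$\min(L,\sigma)^2\phi(0)^2/15$ under one of them.
\end{lemma}

\begin{proof}
The two squared errors sum to at least $t^2/2$, and $\int\min(dP_0,dP_1)\ge e^{-x}/2$
(Tsybakov, 2009, Lemma 2.6). This gives (a). In (b) the divergence is
$2n\E\mu(X)^2/\sigma^2\le2$, and $2e^2<15$.
\end{proof}

\subsection{Lemma \ref{l4} and its proof}

The next lemma is the classical method of majorants. We use $\|\cdot\|_m$ also for
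vector-valued maps, and write $[T]$ for the sum defining $\|T\|_m$ without the term $k=0$.

\begin{lemma}\label{l4}
The norm $\|\cdot\|_m$ is complete, and $\|\phi\psi\|_m\le\|\phi\|_m\|\psi\|_m$ for scalar
$\psi$. Moreover,
\[
[\phi\circ T]\le\sum_{j\ge1:\,m_j<\infty}\frac{\sup_{T(B)}\|D^j\phi\|}{j!\,m_j}\,[T]^j .
\]
In particular, if $T(B)\subset B$ and $[T]\le1$, then $[\phi\circ T]\le[\phi]$ and
$\|\phi\circ T\|_m\le\|\phi\|_m$.
\end{lemma}

\begin{proof}
Along a Cauchy sequence each derivative converges uniformly, which gives completeness. Since
$\tau_k$ is nondecreasing, $m_jm_k\le m_{j+k}$, and Leibniz's rule gives the product bound.
Fa\`a di Bruno's formula gives
\[
\frac{\|D^k(\phi\circ T)\|}{k!}\le\sum_{j=1}^k\frac{\|(D^j\phi)\circ T\|}{j!}
\sum_{\substack{k_1+\dots+k_j=k\\k_i\ge1}}\ \prod_{i=1}^j\frac{\|D^{k_i}T\|}{k_i!}.
\]
The sequence $m'_k=m_{k+1}=\tau_2\cdots\tau_{k+1}$ also satisfies $m'_jm'_k\le m'_{j+k}$. As
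$(j-1)+\sum_i(k_i-1)=k-1$, we get $m_j\prod_im_{k_i}\le m_k$. Divide by $m_k$ and sum over
$k$.
\end{proof}

\subsection{Lemma \ref{l5} and its proof}

This lemma shows that the unknown design does not change the smoothness class of the mean
response as a function of the rank.

\begin{lemma}\label{l5}
Assume Conditions \ref{c1} and \ref{c3}, and let $0<t\le p/2$. Then $G_t(y)=g(t\|y\|^d)$
satisfies $\|G_t\|_m\le2L$ and $G_t(0)=\mu(0)$.
\end{lemma}

\begin{proof}
Let $A$ and $H$ be the averages of $f/f(0)$ and $\mu f/f(0)$ over the orthogonal group, and
let $\bar A(y)=d\int_0^1x^{d-1}A(xy)dx$. These averaging operations do not increase
$\|\cdot\|_m$. Thus $\|A-1\|_m\le1/8$, $\|\bar A-1\|_m\le1/8$, and $\|H\|_m\le9L/8$. The
function $M=H/A$ satisfies $M(y)=g(F(\|y\|))$ and $M(0)=\mu(0)$. By Lemma \ref{l4} and the
geometric series, $\|M\|_m\le9L/7$. The binomial series and $|\binom{1/d}k|\le1/d$ for
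$k\ge1$ give $\|\bar A^{1/d}-1\|_m\le1/(7d)$. Put $\zeta(y)=y\{\bar A(y)^{1/d}-1\}$. The
identity map has norm $2$, so
\[
\sup_B\|\zeta\|\le\frac1{7d},\qquad[\zeta]\le\frac2{7d},\qquad
F(\|y\|)=p_0\|y\|^d\bar A(y)=p_0\|y+\zeta(y)\|^d .
\]

Let $\lambda=(t/p_0)^{1/d}$. Since $\lambda^d\le1/2<5/7\le\{1-2/(7d)\}^d$, we have
$\lambda\le1-2/(7d)$. Define $T_0=0$ and $T_{k+1}(y)=\lambda y-\zeta(T_k(y))$. Suppose that
$T_k(0)=0$ and $[T_k]\le1$. Then $T_k$ is $1$-Lipschitz and maps $B$ into $B$. So
$T_{k+1}(0)=0$, and Lemma \ref{l4} gives $[T_{k+1}]\le\lambda+[\zeta]\le1$. These properties
therefore hold for all $k$.

As $\zeta$ is a contraction, $T_k$ converges uniformly to a map $T$ with
$T(y)+\zeta(T(y))=\lambda y$ and $\|T(y)\|\le1-1/(7d)$. By the inverse function theorem, $T$
has as many continuous derivatives as $\zeta$. Derivatives are limits of finite differences,
so $\sup_B\|D^jT\|\le\liminf_k\sup_B\|D^jT_k\|$. Fatou's lemma gives $[T]\le1$. Finally,
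$F(\|T(y)\|)=p_0\|\lambda y\|^d=t\|y\|^d$, so $G_t=M\circ T$. The claim follows from Lemma
\ref{l4} and $T(0)=0$.
\end{proof}

\subsection{Lemma \ref{l6} and its proof}

Part (a) below is a local form of the bounds for the quadratic transport cost of empirical
measures in Bobkov and Ledoux (2019). We prove it directly to track the dependence on $d$.

\begin{lemma}\label{l6}
For $K=bq\le n$ and an absolute constant $C$,
\begin{align*}
\text{(a)}\quad&\sum_{i\le K}\E\{U_{(i)}^{1/d}-(i/n)^{1/d}\}^2\le\frac Cd\Big(\frac Kn\Big)^{2/d},\\
\text{(b)}\quad&\sum_{i\le K}\{\rho_{\lceil i/b\rceil}-(i/K)^{1/d}\}^2
\le K\int_0^1(\rho_{\lceil qu\rceil}-u^{1/d})^2du\le\frac C{\log q}.
\end{align*}
\end{lemma}

\begin{proof}
(a) Let $Z_i=nU_{(i)}/i$. The beta distribution of $U_{(i)}$ gives $\E(Z_i-1)^2\le2/i$. By
R\'enyi's representation, $-\log U_{(i)}$ has the law of $\sum_{k=i}^nE_k/k$, with independent
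standard exponential $E_k$. Its mean is within $1/i$ of $\log(n/i)$, and its variance is at
most $2/i$. Hence $\E\log^2Z_i\le3/i$. Since $d|z^{1/d}-1|\le\max(|z-1|,|\log z|)$ for $z>0$,
the sum is at most $5d^{-2}n^{-2/d}\sum_{i\le K}i^{2/d-1}$. The last sum is at most
$dK^{2/d}$.

(b) If $(i-1)/K<u\le i/K$, then $\lceil qu\rceil=\lceil i/b\rceil$ and
$u^{1/d}\le(i/K)^{1/d}\le\rho_{\lceil i/b\rceil}$. This gives the first inequality. On
$((l-1)/q,l/q]$ we have $\rho_l-u^{1/d}\le d^{-1}\rho_l\log\{l/(qu)\}$, and the squared
logarithm has average at most $4/l^2$. Also
$\rho_l^2\le(l/q)^{1/(2d)}\le l^{1/2}q^{-1/(2d)}$. The middle expression is thus at most
\[
4bd^{-2}q^{-1/(2d)}\sum_{l\ge1}l^{-3/2}\le\frac{Cb}{\log^2q}\le\frac C{\log q},
\]
where we used that $x^2e^{-x}$ is bounded for $x=\log q/(2d)>0$.
\end{proof}

\subsection{Lemma \ref{l7} and its proof}

\begin{lemma}\label{l7}
For $1\le s,s'\le n$,
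\[
0\le\sum_iv_i(s)v_i(s')-\frac{ss'}{n(s+s')}\le\frac1n+\frac{ss'}{n^2}.
\]
\end{lemma}

\begin{proof}
The sum is the probability that two independent uniform subsets of $\{1,\dots,n\}$, of sizes
$s$ and $s'$, have the same minimum. This happens when the minimum of their union lies in
their intersection. If $Z$ is the size of the intersection, symmetry shows that the
probability is $\E\{Z/(s+s'-Z)\}$. Now
\[
0\le\frac Z{s+s'-Z}-\frac Z{s+s'}\le\frac{Z^2}{ss'}.
\]
Since $Z$ is hypergeometric, $\E Z=ss'/n$ and $\E Z^2\le\E Z+(\E Z)^2$, which gives the
claim.
\end{proof}

\end{document}
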